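# Information content of multiple-scattered waves: a depth limit at the square of the mean free path in the Lloyd model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information about a disordered medium is contained in the waves that it scatters. The medium is a lossless cube of side $L$ on the three-dimensional lattice, with independent Cauchy site potentials (the Lloyd model) and mean free path $\ell$, where $1\le\ell\le L$. The Green matrix between all surface sites is measured at one frequency with noise amplitude $\delta\le1$. With $b=\ln(L/\delta)$, we prove that the mutual information $I$ between the medium and the measurement obeys the area law $I\le C\ell^2L^2b^3\ln L$. For $L\gg\ell^2b^3$, no method can estimate even the sign of a typical potential in the central part of the cube appreciably better than by guessing. Conversely, we prove $I\ge cL^2\min(L,\ell^{2-\epsilon})\,b$ for weak disorder, frequencies with a strictly convex isofrequency surface, and $\delta$ below a fixed power of $1/L$. Under these conditions, and for polynomially small noise, $I$ equals $\min(L^3,\ell^2L^2)$ up to logarithms and a factor $\ell^\epsilon$. The crossover from a volume law to an area law thus occurs at $L=\ell^{2+o(1)}$, far beyond the depth reached by ballistic waves.

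## I. INTRODUCTION

A coherent wave leaving a disordered medium forms a speckle pattern that depends on all the scatterers. Such patterns are used to carry messages [1,2], to authenticate objects [3,4], and to look inside opaque materials. Skipetrov [1] computed their entropy, and the capacity of a channel between two antenna arrays, by treating the Green matrix as Gaussian with short-range correlations. In that description every pair of well-separated antennas supplies a new random number. This cannot remain true for large arrays. A cube of side $L$, in units of the wavelength, has about $L^3$ parameters, whereas the Green matrix of its surface has about $L^4$ entries. How much information does this matrix really contain, and which part of the medium does it describe?

Earlier results point in different directions. Exact data at one frequency determine a lattice potential [5], but inverse problems of this kind are exponentially unstable in the worst case [6]. Imaging with singly scattered waves fails beyond a modest multiple of the mean free path [7]. On the other hand, the mean Fisher information about one target in a known lossless medium does not depend on the scattering strength [8], which might suggest that there is no depth limit at all. The bounds of Ref. [9] concern images sent through a medium rather than the medium itself. The recent rigorous work on weak disorder [10–13] addresses delocalization and transport. We know of no earlier determination of the information content from the wave equation in the multiple-scattering regime.

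The answer is suggested by a heuristic count. A buried region of size $R$ communicates with the outside through about $g\sim\ell R$ open channels, where $g$ is the conductance of the material around it [14,15]. It therefore affects the measurement only through a $g\times g$ reflection matrix. The region has $R^3$ parameters, and these outnumber the $g^2$ matrix elements when $R>\ell^2$.

We prove that this count gives the correct length for scalar monochromatic waves in the three-dimensional Lloyd model. The upper bound holds at every frequency and for arbitrarily large samples at fixed disorder. The lower bound requires weak disorder, a convex isofrequency surface and small noise. It shows that diffuse waves do carry the amount of information that the count allows, up to logarithms and an arbitrarily small power of $\ell$.

Section II defines the information content and states the results. The upper bound is proved in Sec. III and the lower bound in Sec. IV. Section V discusses their scope. Two estimates on wave propagation that enter these proofs are derived in Appendices A and B.

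## II. INFORMATION CONTENT OF THE GREEN MATRIX

### A. General definitions

The sample is $\Lambda=\{1,\dots,L\}^3$, and the wave operator is

$$(H\psi)_x=\sum_{y\sim x}\psi_y+(V_x-E)\psi_x ,\tag{1}$$

where the sum is over nearest neighbors in the sample. The real number $E$ fixes the frequency. The $V_x$ are independent, with density $\gamma/[\pi(v^2+\gamma^2)]$ and $0<\gamma\le1$. Angular brackets denote averages. Averaging the Green function replaces $V_x$ by $-i\gamma$ [17], so we call $\ell=1/\gamma$ the mean free path. We always assume $L\ge\max(\ell,2)$.

We identify functions of the site with diagonal matrices and write $1_B$ for the indicator of a set $B$. An antenna is attached to each site of the surface layer $\partial\Lambda$. The Green function and the Green matrix are

$$G=(H-i1_{\partial\Lambda})^{-1},\qquad \mathcal G=1_{\partial\Lambda}G1_{\partial\Lambda}.$$

More generally, for a diagonal absorption $\Gamma\ge0$, the matrix $G=(H-i\Gamma)^{-1}$ exists almost surely and is symmetric. It satisfies the Ward identity and the bound that follows from it,

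$$\operatorname{Im}G=G^*\Gamma G,\qquad \|\Gamma^{1/2}G\Gamma^{1/2}\|\le1 .\tag{2}$$

The measurement is $\mathcal Y=\mathcal G+\delta Z$, where $0<\delta\le1$ and $Z$ has independent standard complex Gaussian entries. We put $b=\ln(L/\delta)$. The information about a region $B\subset\Lambda$ is the conditional mutual information [18]

$$I(B)=I(V_B;\mathcal Y\mid V_{\Lambda\setminus B}).$$

The observer is thus granted exact knowledge of the rest of the medium. The total information $I(\Lambda)$ is the differential entropy of $\mathcal Y$ minus that of the noise. By the chain rule and the independence of the $V_x$,

$$I(B)\le I(B\cup B')\le I(B)+I(B').\tag{3}$$

A signal with coordinates $s_j$ in a fixed orthonormal basis conveys at most

$$\sum_j\ln\left(1+\delta^{-2}\langle|s_j|^2\rangle\right)\tag{4}$$

through this noise [18]. Changing one $V_x$ moves $\mathcal G$ by at most $2$ along a fixed complex line of rank-one matrices. Hence

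$$I(B)\le C|B|\,b .\tag{5}$$

### B. Main results

The *core* $\Lambda_c$ consists of the sites at distance greater than $L/4$ from the exterior. It has at least $L^3/8$ sites. Constants $C,c>0$ may change from line to line and depend only on $E$ and, where it appears, $\epsilon$.

**Theorem 1 (area law).** *For every $E$, every $\ell\ge1$, $L\ge\max(\ell,2)$ and $0<\delta\le1$,*

$$I(\Lambda_c)\le C\ell^2L^2b^3,\qquad I(\Lambda)\le C\ell^2L^2b^3\ln L .\tag{6}$$

*For any estimator that uses $\mathcal Y$ and the potential outside the core, the expected fraction of core sites at which it finds the sign of $V_x$ is at most $\frac12+C(\ell^2b^3/L)^{1/2}$.*

**Theorem 2 (lower bound).** *Let $2<|E|<6$ and $0<\epsilon<1/2$. There are $\ell_0$ and $C_0$ such that, for $L\ge\ell\ge\ell_0$ and $\delta\le L^{-C_0}$,*

$$I(\Lambda)\ge cL^2\min(L,\ell^{2-\epsilon})\,b .\tag{7}$$

*If moreover $L\le\ell^{2-\epsilon}$, then $I(\Lambda_c)\ge cL^3b$.*

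To compare the two, take $2<|E|<6$, $L=\lceil\ell^{s}\rceil$ and $\delta=L^{-k}$ with $k$ a large constant, and let $\ell\to\infty$. For $1\le s<2$ the information per core site is of order $b$, the most that Eq. (5) allows. For $s>2$ it tends to zero.

## III. UPPER BOUND ON THE INFORMATION CONTENT

### A. Channels of a disordered shell

Call a nonnegative random variable $W$ *moderate* if $\langle W^s\rangle\le L^C$ for some fixed $s>0$. Sums and products of a bounded number of moderate variables are moderate, and so is $\max_x|V_x|$.

The norm $\|G\|$ is moderate for every subsample of $\Lambda$ and every $\Gamma\ge0$. Indeed, for a unit vector $u$ the function $\operatorname{Re}[-i(u,Gu)]^{1/2}$ is at least $|(u,Gu)|^{1/2}/\sqrt2$. It is nonnegative and harmonic in each $V_x$ in the lower half-plane. Its Cauchy average is therefore at most its value at $V=-i\gamma$, which is at most $\ell^{1/2}$. Polarization and a sum over entries give the claim.

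Let $B$ be a cube of side $R$. A *shell* around $B$ is a set

$$\Omega=\{x:\ r_1\le\operatorname{dist}_\infty(x,B)\le r_2\},\qquad 1\le r_1,\quad r_1+R/4\le r_2<R .$$

Isolate the shell and attach antennas to its inner and outer layers. Its transmission matrix is $\mathsf t=2i\,1_{\rm out}G_\Omega1_{\rm in}$, where $G_\Omega=(H_\Omega-i1_{\rm in}-i1_{\rm out})^{-1}$.

**Lemma 3.** *For $1\le\Theta\le cR/\ell$,*

$$\left\langle\ln\det\left(1+\sinh^2\Theta\;\mathsf t\mathsf t^*\right)\right\rangle\le C\ell R\,\Theta^2 .\tag{8}$$

The left side is the mean information rate through the shell at signal-to-noise ratio $\sinh^2\Theta$. The theory of Dorokhov and Nazarov [14,15] predicts the value $g\Theta^2$. We need only the inequality, which is proved in Appendix A.

Let $N_\Omega$ be the number of singular values of $\mathsf t$ above $e^{-\Theta/2}$. Each contributes at least $c\Theta$ to the logarithm in Eq. (8), so $\langle N_\Omega\rangle\le C\ell R\Theta$. Take three disjoint shells, and let $N$ be the smallest of their three independent numbers $N_\Omega$. By Markov's inequality, $\Pr(N>\lambda)\le(C\ell R\Theta/\lambda)^3$. Therefore

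$$\langle N^2\rangle\le C(\ell R\Theta)^2 .\tag{9}$$

### B. Information about a buried cube

**Lemma 4.** *If a cube $B\subset\Lambda$ of side $R$ is at distance at least $R$ from $\partial\Lambda$, then $I(B)\le C\ell^2R^2b^3$.*

*Proof.* Put $\Theta=C_*b$, with a large constant $C_*$ chosen below. If $\Theta>cR/\ell$, the claim follows from Eq. (5). We may thus use Eq. (9).

Obtain $V'$ from $V$ by resampling the potential in $B$. Let $G'$ and $\mathcal G'$ correspond to $V'$, and put $T=1_{\partial\Lambda}G'1_B$.

We first show that $T$ factors through each shell. Let $U$ consist of $\Omega$ and the part of $\Lambda$ beyond it, and put $G_U=(H_U-i1_{\rm in}-i1_{\partial\Lambda})^{-1}$. A wave $\psi$ with sources in $B$, restricted to $U$, solves the equation of $U$ with a source on the inner layer of norm at most $C\|\psi\|$. Hence $T=1_{\partial\Lambda}G_U1_{\rm in}X_1$ with $\|X_1\|\le C\|G'\|$. In the same way, $1_{\rm in}G_U1_{\partial\Lambda}=1_{\rm in}G_\Omega1_{\rm out}X_2$ with $\|X_2\|\le C\|G_U\|$. Transposing the second relation gives

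$$T=(2i)^{-1}X_2^{T}\,\mathsf t\,X_1 .$$

All singular values of $T$ after the first $N$ are therefore at most $e^{-\Theta/2}$ times a moderate variable.

With $v=V'-V$, the resolvent identity gives

$$\mathcal G-\mathcal G'=T\,(v+vGv)\,T^{T}.$$

Condition on $V'$, which does not change $I(B)$. This fixes $N$, $\mathcal G'$ and the left singular vectors $u_j$ of $T$. The coordinates of $\mathcal G-\mathcal G'$ along the $N^2$ matrices $u_ju_k^T$ with $j,k\le N$ are bounded by $2$. The orthogonal remainder has Hilbert–Schmidt norm at most $\min(CL,e^{-\Theta/2}W)$, with $W$ moderate. Its mean square is at most $L^Ce^{-c\Theta}$, which is below $\delta^2$ if $C_*$ is large. Equation (4) now yields

$$I(B)\le\langle N^2\rangle\ln(1+4\delta^{-2})+1\le C\ell^2R^2b^3 .\qquad\blacksquare$$

### C. Proof of Theorem 1

For $R=1,2,4,\dots$, the sites at distance between $2R$ and $4R$ from $\partial\Lambda$ are covered by $C(L/R)^2$ cubes to which Lemma 4 applies. By Eq. (3), each such layer contributes at most $C\ell^2L^2b^3$. The remaining $CL^2$ sites are handled by Eq. (5). There are at most $C\ln L$ layers, and the core meets a bounded number of them. This proves Eq. (6).

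By independence,

$$\sum_{x\in\Lambda_c}I(V_x;\mathcal Y,V_{\Lambda\setminus\Lambda_c})\le I(\Lambda_c).$$

By Pinsker's inequality, the probability of finding the sign of $V_x$ exceeds $1/2$ by at most the square root of the corresponding term. Averaging over $x$ proves the last assertion. $\blacksquare$

## IV. LOWER BOUND ON THE INFORMATION CONTENT

Throughout this section the hypotheses of Theorem 2 hold.

### A. From sensitivity to information

Let $\mathcal J_B=\partial\mathcal G/\partial V_B$ be the complex Jacobian, that is, the map $v\mapsto-1_{\partial\Lambda}GvG1_{\partial\Lambda}$ on functions $v$ supported in $B$. Let $\Delta_n(B)$ be the product of its $n$ largest singular values.

**Lemma 5.** *Suppose that $\Delta_n(B)\ge L^{-Cn}$ with probability at least $c$. Then $I(B)\ge c'nb$ for $\delta\le L^{-C_0}$, where $c'>0$ and $C_0$ depend only on $c$ and $C$.*

*Proof.* The Jacobian of the real and imaginary parts of $\mathcal G$ has Gram matrix $\operatorname{Re}(\mathcal J_B^*\mathcal J_B)\ge\frac12\mathcal J_B^*\mathcal J_B$, the real part being taken entrywise. It has at most $L^{Cn}$ minors of order $n$. Hence the event $\mathcal W$ that one of them has modulus at least $L^{-Cn}$, with a larger $C$, has probability at least $c$.

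Fix a minor and all potentials other than its $n$ variables. Its $n$ real coordinates of $\mathcal G$ are ratios of polynomials of degree at most $2n$ in these variables. By Bézout's theorem they take any given value at no more than $(2n)^n$ nondegenerate points. The Cauchy density is at most $L$. Change variables and sum over the minors. For every matrix $Y$ this gives

$$\Pr\Big(\mathcal W,\ \max_{x,y}|\mathcal G_{xy}-Y_{xy}|\le L\delta\ \Big|\ V_{\Lambda\setminus B}\Big)\le(L^C\delta)^n .$$

Consider the same event with $Y=\mathcal Y$. Under the true joint law it has probability at least $c/2$. If $V_B$ and $\mathcal Y$ are made conditionally independent, its probability is at most $(L^C\delta)^n$. The relative entropy of these two laws is $I(B)$, so the data-processing inequality gives

$$I(B)\ge\tfrac c2\,n\ln\frac1{L^C\delta}-\ln2 .\qquad\blacksquare$$

It is convenient to replace the antennas by an absorbing exterior. Embed $\Lambda$ in a larger torus, with $V=0$ and $\Gamma=\gamma$ outside $\Lambda$, and let $G^e$ be the Green function. Equation (2) gives $\|1_{\rm ext}G^e1_{\rm ext}\|\le\ell$. Every site of $\partial\Lambda$ has an exterior neighbor with no other neighbor in $\Lambda$. The wave equation at these neighbors gives $\|1_{\partial\Lambda}G^e1_{\rm ext}\|\le C\ell$. As in Lemma 4, it follows that $1_\Lambda G^e1_{\rm ext}=G1_{\partial\Lambda}X$ with $\|X\|\le C\ell$.

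For a set $\mathcal S$ of exterior sites put $P^{\mathcal S}=\gamma G^{e*}1_{\mathcal S}G^e$. The map $v\mapsto\gamma1_{\mathcal S}G^evG^e1_{\mathcal S}$ has Gram matrix $P^{\mathcal S}\circ P^{\mathcal S}$, where $\circ$ is the entrywise product. We conclude that

$$\mathcal J_B^*\mathcal J_B\ \ge\ c\ell^{-2}\,\big(P^{\mathcal S}\circ P^{\mathcal S}\big)\big|_B .\tag{10}$$

This remains true if some potentials in $\Lambda$ equal $-i\gamma$.

### B. Samples with $L\le\ell^{2-\epsilon}$

The following estimate, proved in Appendix B, is the main input.

**Proposition 6.** *Let $2<|E|<6$, $0<\epsilon<1/2$, and let $\ell$ be large. Let $B$ be a cube of side $D$, with $\ell\le D\le\ell^{2-\epsilon}$, in a torus of side $M=4\lceil\ell^{2-\epsilon}\rceil$. Put Cauchy potentials on $B$, and $V=0$, $\Gamma=\gamma$ outside. With probability at least $0.99$ there is a set $\mathcal O\subset B$ of at least $0.99D^3$ sites such that*

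$$\operatorname{Im}G^e_{xx}\ge c,\qquad\sum_{y\in\mathcal O}|G^e_{xy}|^4\le C\qquad(x\in\mathcal O).\tag{11}$$

The length $\ell^2$ enters here for a second reason. Diffusion suggests $|G_{xy}|^2\sim1/(\ell|x-y|)$ at large distances, and such terms contribute $D/\ell^2$ to the sum.

Apply the proposition with $B=\Lambda$, and take for $\mathcal S$ the whole exterior, so that $P^{\mathcal S}=P=\operatorname{Im}G^e$. The positive matrix $F=(P\circ P)|_{\mathcal O\cap\Lambda_c}$ satisfies

$$\operatorname{Tr}F\ge cD^3,\qquad\operatorname{Tr}F^2\le CD^3 .\tag{12}$$

The eigenvalues above $c/2$ carry at least half of the trace. By the Cauchy–Schwarz inequality there are at least $c'D^3$ of them. Equation (10) and Lemma 5 give $I(\Lambda_c)\ge cL^3b$. With Eq. (3), this proves Theorem 2 for $L\le\ell^{2-\epsilon}$.

### C. Larger samples

Let $D=\lfloor\ell^{2-\epsilon}\rfloor<L$. Place $k\ge c(L/D)^2$ cubes $B_j$ of side $D$ in $\Lambda$, touching its top face and at mutual distances at least $M$. At first we keep the disorder only in these cubes and put $V=-i\gamma$ in the rest of $\Lambda$.

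Consider one cube alone in the torus of Proposition 6. The six slabs beyond its faces cover its exterior. When Eq. (11) holds, one of these slabs $\mathcal S$ therefore has $\operatorname{Tr}P^{\mathcal S}|_{\mathcal O}\ge cD^3$. Call the cube *good* if the top slab has this property. By symmetry this has probability at least $1/7$.

Since $0\le P^{\mathcal S}\le P$, the Schur product theorem gives $0\le P^{\mathcal S}\circ P^{\mathcal S}\le P\circ P$. For a good cube, Eq. (12) thus holds for $(P^{\rm top}\circ P^{\rm top})|_{\mathcal O}$, and this matrix has $cD^3$ eigenvalues above $c$.

The cubes are almost decoupled. For $x\in\mathcal O$, the column $G^ee_x$ has exterior norm at most $C\ell^{1/2}$ and decays at a rate $c\gamma$ away from the cube. Truncate it at distance $M/4$. In the system of all $k$ cubes, placed in a torus of side $L+2M$, the truncated column solves the wave equation up to a source of norm $e^{-c\sqrt\ell}$. This source lies in the absorbing region, where the Green function has norm at most $\ell$ by Eq. (2). Truncated columns and error sources that belong to different cubes have disjoint supports.

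Consequently, on the union of the sets $\mathcal O$ of good cubes, $P^{\rm top}$ is the direct sum of the one-cube matrices up to $e^{-c\sqrt\ell}$ in operator norm, uniformly in $k$. The same holds for its entrywise square, because $\|X\circ X'\|\le\|X\|\|X'\|$. With probability at least $1/14$, at least $k/14$ cubes are good. On this event $\mathcal W$, Eq. (10) gives

$$\ln\Delta_n(\Lambda)\ge-Cn\ln L,\qquad n=\lceil cL^2D\rceil .\tag{13}$$

We now restore the disorder outside the cubes. The quantity $\Delta_n$ is the norm of the $n$th exterior power of $\mathcal J_\Lambda$. This matrix is rational in each $V_x$, with no poles in the open lower half-plane. By subharmonicity, the Cauchy average of $\ln\Delta_n$ over $V_x$ is at least its value at $V_x=-i\gamma$. Applying this site by site, we find that Eq. (13) holds on $\mathcal W$ for the conditional mean of $\ln\Delta_n$ in the true sample.

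In that sample $\ln\Delta_n\le2n\ln^+\|G\|$, and $\langle\ln^+\|G\|\rangle\le C\ln L$ because $\|G\|$ is moderate. Markov's inequality then gives $\Delta_n\ge L^{-C'n}$ with probability at least $1/28$. Lemma 5 proves Eq. (7). $\blacksquare$

## V. CONCLUSION

In the three-dimensional Lloyd model with $\ell\ge1$, a monochromatic measurement with polynomially small noise reveals at most about $\ell^2$ numbers per surface site, up to logarithms. For weak disorder, $2<|E|<6$ and small enough noise, it reveals at least about $\min(L,\ell^{2-\epsilon})$ of them. The mean free path $\ell$ limits imaging with ballistic waves, while the much larger length $\ell^2$ limits every method based on these data. No absorption or localization is assumed in deriving this limit. It arises because too many scatterers share too few channels.

Several questions remain open. The lower bound counts information and does not provide a reconstruction algorithm. The factor $\ell^\epsilon$ and the powers of the logarithms have not been optimized. Our proofs use the Cauchy distribution. The count in Sec. I suggests the same law for other media with wavelength-scale disorder, with a crossover at $k\ell^2$ for wave number $k$, but we have not proved this. Broadband measurements, which supply many Green matrices, are not covered.

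## APPENDIX A: PROOF OF LEMMA 3

We use a doubled determinant of the kind found in Refs. [15,16]. For a real function $\theta$ on $\Omega$, put

$$\mathcal D(V,\Gamma,\theta)=\det\begin{pmatrix}H&\Gamma e^{2\theta}\\-\Gamma e^{-2\theta}&H\end{pmatrix},\qquad\Phi(V,\Gamma,\theta)=\ln\frac{\mathcal D(V,\Gamma,\theta)}{\mathcal D(V,\Gamma,0)} .$$

### 1. Relation to the scattering matrix

Let $\mathcal K=\Gamma^{1/2}H^{-1}\Gamma^{1/2}$. Singular $H$ is treated by continuity. The scattering matrix

$$S=(1+i\mathcal K)(1-i\mathcal K)^{-1}=1+2i\Gamma^{1/2}G\Gamma^{1/2}$$

is unitary. We have $\mathcal D=(\det H)^2\det(1+\mathcal Ke^{-2\theta}\mathcal Ke^{2\theta})$, and

$$(1-i\mathcal K)\left(e^{-2\theta}+Se^{-2\theta}S^*\right)(1+i\mathcal K)=2\left(e^{-2\theta}+\mathcal Ke^{-2\theta}\mathcal K\right).$$

Hence $\Phi=\ln\det[(1+S_\theta S_\theta^*)/2]$, where $S_\theta=e^\theta Se^{-\theta}$. The singular values $y_j$ of $S_\theta$ have product $1$. Since $S_{-\theta}=(S_\theta^*)^{-1}$, those of $W=(S_\theta-S_{-\theta})/2$ are $|y_j-y_j^{-1}|/2$. It follows that

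$$\Phi=\tfrac12\ln\det(1+WW^*),\qquad W_{xy}=S_{xy}\sinh(\theta_x-\theta_y).\tag{A1}$$

Take $\Gamma=1_{\rm in}+1_{\rm out}$. Let $\theta$ increase from $0$ on the inner layer to $\Theta$ on the outer layer, with slope at most $C\Theta/R$. Then $\Phi$ is the logarithm in Eq. (8).

### 2. Averaging over one site

Fix a site $z$ and put $V_z=v$. Add $s\ge0$ and $-s'\le0$ to the upper right and lower left entries at $z$. A Schur complement shows that the determinant is a positive factor times

$$(v+\sigma_1)(v+\sigma_2)+(p+s)(q+s'),$$

with real $\sigma_1,\sigma_2,p,q$. The determinant is nonnegative for all such $v,s,s'$, because it has the form $(\det H)^2\det(1+H^{-1}\Gamma'H^{-1}\Gamma'')$ with $\Gamma',\Gamma''\ge0$. Thus $p,q\ge0$ and $\beta^2=pq-(\sigma_1-\sigma_2)^2/4\ge0$.

At $s=s'=0$, the Cauchy average of the logarithm of this expression is

$$\ln\left(\sigma_1\sigma_2+pq+2|\beta|\gamma+\gamma^2\right).$$

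Since $2|\beta|\le pe^{-2\theta_z}+qe^{2\theta_z}$, this is at most the logarithm at $v=0$, $s=\gamma e^{2\theta_z}$, $s'=\gamma e^{-2\theta_z}$.

For $\theta\equiv0$ there is equality. In that case $\mathcal D=|\det(H-i\Gamma)|^2$, and $\det(H-i\Gamma)$ is affine in $v$ with its zero in the closed upper half-plane. Averaging the sites in turn therefore gives

$$\langle\Phi(V,\Gamma,\theta)\rangle\le\Phi(0,\Gamma+\gamma,\theta).\tag{A2}$$

### 3. The absorbing shell

Now let $V=0$, $\Gamma_1=\Gamma+\gamma$ and $G_1=(H-i\Gamma_1)^{-1}$. Put $H_\pm=e^{\pm\theta}He^{\mp\theta}$, so that $\|H_\pm-H\|\le C\Theta/R\le\gamma/2$. The resolvent identity gives

$$W=i\Gamma_1^{1/2}G_1\,[1+(H_+-H)G_1]^{-1}(H_--H_+)[1+G_1(H_--H)]^{-1}\,G_1\Gamma_1^{1/2}.$$

Using $\|G_1\|\le\ell$ and Eq. (2), we obtain

$$\|W\|_{\rm HS}^2\le C(\Theta/R)^2\,\ell\,\operatorname{Tr}\operatorname{Im}G_1 .$$

The matrix $G_1$ differs from the restriction of the Green function of $\mathbb Z^3$ with absorption $\gamma$ by a matrix of rank at most $CR^2$ and norm at most $2\ell$. The density of states of $\mathbb Z^3$ is bounded, so $\operatorname{Tr}\operatorname{Im}G_1\le C(R^3+\ell R^2)\le CR^3$. Equation (A1) gives $\Phi\le\frac12\|W\|_{\rm HS}^2$, and Eq. (A2) then proves Eq. (8). $\blacksquare$

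## APPENDIX B: PROOF OF PROPOSITION 6

We exchange absorption for disorder gradually, and follow the fourth powers of the Green function together with the quadratic form given by the Ward identity. This strategy comes from Refs. [11,12], which build on Ref. [10]. The quadratic drift of that form also appears in Ref. [13]. Those works treat disorder with finite moments and damping spread through the sample. We need heavy tails, a lossless open sample, and a bound of order one up to the size $\ell^{2-\epsilon}$, so we give a complete argument.

We use the matrix Freedman inequality [19], much as it is used for Laplacians in Ref. [20]. Let a Hermitian $d\times d$ martingale start at zero, with jumps of norm at most $R$ and predictable quadratic variation of norm at most $\sigma^2$. Then its norm ever reaches $\lambda$ with probability at most

$$2d\exp\left[-\lambda^2/(2\sigma^2+2R\lambda/3)\right].$$

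The discrete-time statement extends to compensated jump processes by discretization. Below, "with high probability" means with probability tending to one as $\ell\to\infty$.

### 1. The free Green function

Let $H_0$ be the operator (1) with $V=0$ on the torus. Its symbol is $e(p)=2\sum_j\cos p_j-E$. Put

$$G^0=(H_0-i\gamma)^{-1},\qquad m_0=\operatorname{Im}G^0_{xx},\qquad K_{xy}=\gamma|G^0_{xy}|^2/m_0 .$$

By Eq. (2), $K$ is a symmetric stochastic matrix. Let $\hat K(q)$, $q\in[-\pi,\pi]^3$, be its symbol. For some $c_0>0$ and $0<a_0<1$,

$$|G^0_{xy}|\le C/(1+|x-y|),\tag{B1}$$

$$(\operatorname{Im}G^0)|_X\ge c_0\quad\text{for every set }X\text{ of at most six sites},\tag{B2}$$

$$1-\hat K(q)\ge c\min(1,\ell^2|q|^2),\qquad|q|\,|\hat K(q)|\le C\gamma^{a_0}.\tag{B3}$$

Periodization changes the kernels by $O(e^{-c\sqrt\ell})$, so it suffices to argue on $\mathbb Z^3$. For small $|s|$, the surface $\{e=s\}$ is connected, analytic and has positive curvature [21]. Let $\sigma_s$ be the measure $\delta(e-s)\,dp$, with $dp$ normalized.

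*Proof of (B1).* By stationary phase, the Fourier transform of $\sigma_s$ is $|x|^{-1}$ times a sum of two terms $a_\pm e^{i|x|\phi_\pm}$. The amplitudes are uniformly smooth in $s$, and $|\partial_s\phi_\pm|\ge c$. Their integrals against a smoothly cut off $(s-i\gamma)^{-1}$ are bounded. The rest of the symbol is smooth.

*Proof of (B2).* We first show that no nonzero Laurent polynomial in $z_j=e^{ip_j}$ with at most six terms vanishes on $\{e=0\}$. Such a polynomial would be a multiple of the irreducible polynomial $e$. Its Newton polytope would have the octahedron as a Minkowski summand. Having at most six vertices, it would have the same normal fan, and would thus be a translate of $k$ times the octahedron.

The terms on one face would then give $a_1z_1^k+a_2z_2^k+a_3z_3^k$, with all $a_j\ne0$, divisible by $z_1+z_2+z_3$. This forces $k=1$. The polynomial would be a monomial times $e$, which has seven terms because $E\ne0$. This is a contradiction.

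Hence the limit of $\operatorname{Im}G^0$ as $\gamma\to0$ is positive definite on each fixed set of at most six sites. Along a subsequence, any sequence of such sets splits into translates of fixed clusters whose separations diverge. Equation (B1) decouples the clusters, which proves (B2).

*Proof of (B3).* Let $\omega=e(p+q)-e(p)$. The functions $\omega/|q|$ lie in a compact family of nonzero polynomials with at most six terms. None of these vanishes identically on $\{e=s\}$. By analyticity and compactness their orders of vanishing are bounded, so

$$\sigma_s\{|\omega|\le\lambda|q|\}\le C\lambda^c .$$

Put $\hat G=1/(e-i\gamma)$, and let $\nu$ be the probability measure $\gamma|\hat G|^2dp/m_0$. Then

$$\hat K(q)=\frac\gamma{m_0}\int\hat G(p+q)\overline{\hat G(p)}\,dp,\qquad1-\hat K(q)=\frac12\int\omega^2|\hat G(p+q)|^2\,d\nu .$$

Restricting the second integral to $|e|\le\gamma$ and $|\omega|\ge c|q|$ gives the first bound. In the first integral, the region $|\omega|\le\gamma^{1/2}|q|$ contributes at most $C\gamma^c$ by the Cauchy–Schwarz inequality. Elsewhere we use $|\hat G(p+q)\hat G(p)|=|\hat G(p+q)-\hat G(p)|/|\omega|$ and obtain $C\gamma^{1/2}|q|^{-1}\ln\ell$. This proves (B3).

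From now on, $\alpha=\gamma^a$ with $a=\min(a_0,\epsilon)/100$.

### 2. Replacing absorption by disorder

Attach independent Cauchy processes $V_z(t)$, $0\le t\le\gamma$, to the sites of $B$. Their jump intensity is $dv/(\pi v^2)$, and $V_z(\gamma)$ has the required law. Put $\eta=\gamma-t$.

A site $z\in B$ carries the value $V_z(t)-i\eta$ until its first jump of size greater than $\alpha^2$. At that moment we *close* it, giving it the real value $V_z(\gamma)$ for all later times. All other sites of the torus are *open*, and open sites of $B$ are *active*. The absorption $\Gamma$ equals $\eta$ on active sites, $\gamma$ outside $B$, and $0$ on closed sites. We use the filtration generated by these values.

Let $G$ be the Green function at time $t$, and put

$$P=\operatorname{Im}G,\qquad m_x=P_{xx},\qquad A_{xy}=|G_{xy}|^2,\qquad Y_x=\sum_{y\ \rm open}A_{xy}^2 .$$

Equation (2) gives $\sum_yA_{xy}\Gamma_y=m_x$. Adding $\zeta$ to the value at $z$ changes $G$ by

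$$\Delta G=-\kappa\,gg^T,\qquad g=Ge_z,\qquad\kappa(\zeta)=\frac{\zeta}{1+\zeta G_{zz}} .\tag{B4}$$

As long as $|G_{zz}|\le C$ and $m_z\ge c_0/2$ on active sites, $G$ is a purely discontinuous local martingale. Indeed, the decrease of $\eta$ contributes $i$ to the drift of $\kappa$, and the jumps contribute

$$\mathrm{p.v.}\!\int\frac{\kappa(v)\,dv}{\pi v^2}=-i .$$

A closing jump has $\zeta=v+v'+i\eta$, with $v'$ Cauchy of width $\eta$. The average of $\kappa(\zeta)$ over $v'$ is $\kappa(v)$, so closing adds no drift.

For real $v$ we have $1+(v+i\eta)G_{zz}=(1+i\eta G_{zz})(1+v\tilde G)$, with $\tilde G=G_{zz}+O(\gamma)$. For large $\ell$ it follows that $|\kappa|\le3/c_0$ for all jumps, and that $|\kappa|\le C|\zeta|$. The intensity of jumps at one site, weighted by $|\kappa|^2$, is therefore at most $C(1+\gamma\alpha^{-2})\le C$.

### 3. Test functions

For a real function $w$ on the torus define

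$$\varphi=Kw,\qquad h=\gamma(1-K)w,\qquad f=h+\Gamma\varphi .$$

Let $\mathcal T_t$ be the space of $w$ for which $h$ vanishes on closed sites. It decreases with $t$. Put $\|u\|_*^2=\sum_{\rm open}|u_x|^2/\Gamma_x$ and

$$\|w\|_t^2=\eta^{-1}\|1_Bh\|^2+\gamma^{-1}\|1_{B^c}h\|^2+\gamma\,(w,(1-K)w).$$

This is a deterministic norm on functions modulo constants, and it increases with $t$. On $\mathcal T_t$ its first two terms add up to $\|h\|_*^2$.

Up to its mean, $\varphi=\Xi h$, where $\Xi$ has symbol $\hat K/[\gamma(1-\hat K)]$ for $q\ne0$. By (B3), the modes $|q|\le\gamma$ contribute at most

$$CM^{-3}\sum_{q\ne0}\gamma^2|q|^{-4}\le C\gamma^2M\le C\gamma^\epsilon$$

to the squared $\ell^2$ norm of the kernel of $\Xi$. This is where $M\ll\ell^2$ is essential. On $|q|>\gamma$ the symbol has bounded $L^{5/2}$ norm, by (B1), (B3) and the Hausdorff–Young inequality.

The kernel of $\Xi$ thus has bounded $\ell^2$ norm. Separating the low modes and those where the symbol exceeds $\ell^{1/2}$, we can also write $\Xi=\Xi_1+\Xi_2$, where $\|\Xi_1\|\le\ell^{1/2}$ and the kernel of $\Xi_2$ has $\ell^2$ norm at most $\alpha$. The first fact and (B3) give

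$$\max_{x,y}|\varphi_x-\varphi_y|\le C\|h\|\le C\gamma^{1/2}\|w\|_t,\qquad\gamma\|\nabla\varphi\|^2\le\alpha^6\|w\|_t^2 .\tag{B5}$$

For $w\in\mathcal T_t$, the relations $\varphi=w-h/\gamma$ and $\|h\|^2/\gamma\le2\gamma(w,(1-K)w)$ imply

$$\sum_{\rm open}\frac{f_xh_x}{\Gamma_x}=\|h\|_*^2-\frac{\|h\|^2}\gamma+\gamma(w,(1-K)w)\ge\frac13\|w\|_t^2 .$$

Therefore

$$\|w\|_t\le3\|f\|_*,\qquad\|\Gamma^{1/2}\varphi\|\le4\|f\|_* .\tag{B6}$$

The map $w\mapsto f$ is thus injective on $\mathcal T_t$. By counting dimensions, it is a bijection onto the functions on open sites.

Suppose that $f\ge0$ is supported on active sites. The equation $w=f/\gamma+(1-\Gamma/\gamma)Kw$ has a substochastic matrix and a unique solution, so $w\ge0$ and $\varphi\ge0$. Since $\sum h=0$, we get $\sum\Gamma\varphi=\|f\|_1$ and $\|h\|_1\le2\|f\|_1$. In particular, the average of $\varphi$ outside $B$ is at most $2\|f\|_1/(\gamma M^3)$, which controls the mean. The decomposition of $\Xi$ and (B6) now give

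$$\|\varphi\|\le C\alpha\left(\|f\|_1+\eta^{-1}\|f\|\right).\tag{B7}$$

### 4. An almost conserved quadratic form

Define

$$(\mathsf L\varphi)_x=\sum_yA_{xy}\Gamma_y(\varphi_y-\varphi_x),\qquad Q(\varphi)=\frac12\sum_{x,y}\Gamma_xA_{xy}\Gamma_y(\varphi_x-\varphi_y)^2,$$

$$\mathcal E_t(w)=(h,Ah)+2(h,\mathsf L\varphi)-Q(\varphi),\qquad r(w)=Ah+\mathsf L\varphi=Af-m\varphi .$$

We write $\mathcal E_t(w,w')$ for the associated symmetric bilinear form, and mark with a prime the quantities built from $w'$. Expanding the definitions gives $(f',r(w))=\mathcal E_t(w,w')+\sum m\,h\varphi'$. At $t=0$ we have $f=\gamma w$ and $r=0$. Hence

$$(f',r(w))=(\mathcal E_t-\mathcal E_0)(w,w')+\sum_x(m_x-m_0)h_x\varphi'_x .\tag{B8}$$

The form $\mathcal E_t$ depends on time only through $G$. To see this, put $J=[\varphi,H_0]$, $g=Ge_z$ and $\psi=\varphi-\varphi_z$. The wave equation and Eq. (2) give

$$g^*Jg=2i(\mathsf L\varphi)_z,\qquad GJg=-\psi g,\qquad G^*Jg=-\psi g+2iG^*\Gamma\psi g .\tag{B9}$$

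Together with $[\varphi,G]=-GJG$, this yields

$$\mathcal E_t(w)=\operatorname{Tr}(hGhG^*)-i\operatorname{Tr}(hG^*JG)+\tfrac12\operatorname{Tr}(PJPJ).\tag{B10}$$

The right side is a real quadratic function of $G$. Evaluate it on the jump (B4), using $g^TJg=0$ and (B9). The three terms give $|\kappa|^2$ times $(Ah)_z^2$, $2(Ah)_z(\mathsf L\varphi)_z$ and $(\mathsf L\varphi)_z^2$, respectively. Their sum is $|\kappa|^2r_z(w)^2$.

By Itô's formula, $\mathcal E_t(w)$ is therefore a local martingale plus a nonnegative drift of rate at most $C\sum_{z\ \rm active}r_z(w)^2$.

### 5. A priori conditions

Let $\rho(x)=\alpha+1/(1+|x|)$, and let $t_*$ be the time at which $\eta=\gamma^{30}$. We stop the process at $\tau$, the smaller of $t_*$ and the first time one of the following conditions fails.

1. Every ball of radius $100\alpha^{-2}$ contains at most five closed sites.
2. For open $x,y$ we have $|G_{xy}|\le C_1\rho(x-y)$ and $m_x\ge c_0/2$. If no closed site lies within $1/\alpha$ of $x$, then $|m_x-m_0|\le\alpha$.
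3. For open $x$ we have $Y_x\le1/\alpha$.
4. On $\mathcal T_t$ we have $|(\mathcal E_t-\mathcal E_0)(w,w')|\le\alpha^{3/4}\|w\|_t\|w'\|_t$.

The constant $C_1$ is chosen in part 8. Each site closes with probability at most $\gamma\alpha^{-2}$. The probability that condition 1 ever fails is thus at most $CD^3\gamma^6\alpha^{-42}\le C\gamma^{3\epsilon}\alpha^{-42}$, which tends to zero. We show that conditions 2–4 hold with room to spare up to and including $\tau$, with high probability.

We first record three consequences of the conditions, valid before $\tau$. The Schur test gives $\|\Gamma^{1/2}A\Gamma^{1/2}\|\le C$.

Next, $\|\Gamma^{1/2}\mathsf L\varphi\|^2\le CQ(\varphi)$ by the Cauchy–Schwarz inequality, and $|\mathcal E_0(w)|=m_0|(h,\varphi)|\le C\|w\|_t^2$. Condition 4 therefore implies

$$Q(\varphi)\le C\|w\|_t^2\qquad(w\in\mathcal T_t).\tag{B11}$$

Finally, partition $B$ and its complement into rectangular boxes with sides between $\alpha^{-2}$ and $3\alpha^{-2}$. In each box, at most a fraction $C\alpha^3$ of the sites lie within $1/\alpha$ of a closed site. Compare $\varphi'$ with its mean on each box by the Poincaré inequality. With condition 2, (B5) and (B6), this gives

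$$\sum_{\rm open}\Gamma_x(m_x-m_0)^2\varphi_x'^2\le C\alpha^2\|\Gamma^{1/2}\varphi'\|^2+C\gamma\alpha^{-4}\|\nabla\varphi'\|^2\le C\alpha^2\|f'\|_*^2 .$$

Insert this in (B8). Since $f'$ is arbitrary on open sites,

$$\|\Gamma^{1/2}r(w)\|\le C\alpha^{3/4}\|w\|_t\qquad(w\in\mathcal T_t).\tag{B12}$$

### 6. Improvement of condition 4

By (B12), the accumulated drift of $\mathcal E_t(w)$ is at most

$$C\alpha^{3/2}\|w\|_t^2\int\frac{d\eta}{\eta}\le C\alpha^{3/2}\|w\|_t^2\ln\ell .$$

For the martingale part, consider a jump at an active site $z$, and $w,w'\in\mathcal T_t$. Put $U_z=\|hg\|_*$ and $X_z=\|\Gamma^{1/2}\psi g\|$. By condition 2, (B5), the Ward identity and (B11),

$$U_z\le C\|w\|_t,\qquad X_z\le C\gamma^{1/2}\|w\|_t,\qquad\eta\sum_z(U_z^2+X_z^2)\le C\|w\|_t^2 .$$

The matrix with entries $\Gamma_x^{1/2}\bar g_xP_{xy}g_y\Gamma_y^{1/2}$ has squared Hilbert–Schmidt norm at most $(\Gamma|g|^2,A\Gamma|g|^2)\le C\gamma Y_z$. By Eq. (2) and condition 3,

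$$\|\Gamma^{1/2}G^*hg\|\le\gamma^{1/5}\|w\|_t .$$

The part of the jump of (B10) that is linear in $\kappa$ is a combination of four quantities. By (B9) they satisfy

$$\begin{aligned}
|(hg)^TG^*(h'g)|&\le\gamma^{1/5}U_z\|w'\|_t,\\
|(Jg)^TP(J'g)|&\le X_zX_z',\\
|(hg)^TG^*J'g|&\le3U_zX'_z,\\
|(h'g)^TG^*Jg|&\le\big(\|\Gamma^{1/2}\psi g^2\|+2\gamma^{1/5}X_z\big)\|w'\|_t .
\end{aligned}$$

The quadratic part is $|\kappa|^2r_z(w)r_z(w')$. Here $|r_z(w)|\le C(U_z+X_z)$, and $|r_z(w')|\le Y_z^{1/2}\|h'\|+CX'_z\le\gamma^{1/5}\|w'\|_t$. Altogether,

$$|\Delta\mathcal E(w,w')|\le C|\kappa|W_z\|w'\|_t,\qquad W_z=\gamma^{1/5}(U_z+X_z)+\|\Gamma^{1/2}\psi g^2\|\le C\gamma^{1/5}\|w\|_t .$$

Split $\eta\sum_{z,x}\Gamma_xA_{xz}^2(\varphi_x-\varphi_z)^2$ at $|x-z|=1/\alpha$. Distant pairs contribute at most $C\alpha^2Q(\varphi)$, and close pairs at most $C\gamma^2\alpha^{-5}\|\nabla\varphi\|^2$. Hence

$$\eta\sum_zW_z^2\le C\alpha^2\|w\|_t^2 .$$

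Fix a time $t_j$ with $\eta=2^{-j}\gamma$. Represent the earlier jumps of $\mathcal E$ as matrices in the norm $\|\cdot\|_{t_j}$, and compress each one by the orthogonal projection onto the space $\mathcal T_t$ just before the jump. The compensated sum of these matrices has dimension at most $M^3$ and jumps at most $C\gamma^{1/5}$. Its predictable quadratic variation is at most $C\alpha^2\ln\ell$. At time $t$ it agrees on $\mathcal T_t$ with the martingale part of $\mathcal E_t$.

By Freedman's inequality its norm stays below $\alpha^{0.9}$, with high probability and for all $O(\ln\ell)$ values of $j$ at once. Norms at consecutive $t_j$ are comparable. Condition 4 thus holds with $C\alpha^{0.9}$ in place of $\alpha^{3/4}$.

### 7. Improvement of condition 3

Fix an open site $x$, and let $f_z=A_{xz}$ on active sites and $f_z=0$ elsewhere. Then $\|f\|_1\le C/\eta$ and $\|f\|\le Y_x^{1/2}$, while $Y_x\ge m_x^4\ge c$. From $Af=m\varphi+r$, (B6), (B7) and (B12),

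$$\sum_{y\ \rm open}\ \sum_{z\ \rm active}A_{xy}A_{yz}A_{zx}\le C\alpha^{3/4}\eta^{-1}Y_x .\tag{B13}$$

Under the jump (B4), the row $u_y=G_{xy}$ changes by $d_y=-\kappa G_{xz}G_{zy}$. Closing a site only removes nonnegative terms from $Y_x$. For an integer $k\ge1$, the increment of $\|u\|_4^{4k}$ exceeds its linear part by at most

$$C_k\|u\|_4^{4k-4}\Big(\sum_y|u_y|^2|d_y|^2+\|d\|_4^4\Big)+C_k\|d\|_4^{4k}.$$

This follows from Taylor's formula when $\|d\|_4\le\|u\|_4$, and is immediate otherwise.

Sum over $z$ with the jump intensities. The first term in parentheses is bounded by (B13). The second gives at most $C\sum_zA_{xz}^2Y_z\le CY_x/\alpha$. The last term, summed also over $x$, gives at most $C_k\sum_zY_z^{k+1}\le C_k\alpha^{-1}\sum_zY_z^k$.

Thus both $Y_x1_{x\ \rm open}$ and $\sum_{x\ \rm open}Y_x^k$ have drift at most $C_k(\alpha^{3/4}/\eta+1/\alpha)$ times their own value. The time integral of this coefficient tends to zero. By (B1) and Gronwall's inequality,

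$$\langle Y_x(\tau)1_{x\ \rm open}\rangle\le C,\qquad\Big\langle\sum_{x\ \rm open}Y_x(\tau)^k\Big\rangle\le C_kM^3 .\tag{B14}$$

Taking $k>7/a$ shows that $\max_xY_x(\tau)\le1/(2\alpha)$ with high probability.

### 8. Improvement of condition 2

While $x$ and $y$ are open, call a jump *exceptional* for this pair if it closes a site within $1/\alpha$ of $x$ or $y$. Every other jump changes $G_{xy}$ by at most $C\alpha^2$. The predictable quadratic variation of $G_{xy}$ is at most $C\gamma/\alpha$, by condition 3. The compensator of the exceptional jumps is at most $C\gamma\alpha^{-5}$. By Freedman's inequality, with high probability and for all pairs and all $t\le\tau$,

$$\Big|G_{xy}(t)-G^0_{xy}-\sum\text{exceptional jumps}\Big|\le\alpha^{3/2}.\tag{B15}$$

Fix $t\le\tau$ and sites $x,y$ that are open at $t$. Let $\mathcal X$ be the set of sites closed by time $t$ that are joined to $x$ or $y$ by chains of such sites with steps at most $1/\alpha$. By condition 1, $|\mathcal X|\le10$, and $|\mathcal X|\le5$ if $x=y$.

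Follow the block of $G$ on the sites of $\mathcal X\cup\{x,y\}$ that are still open. Between closings in $\mathcal X$ its entries change by at most $2\alpha^{3/2}$, by (B15). At each closing it undergoes the update (B4), with $|\kappa|\le3/c_0$.

Since $\rho(x-z)\rho(z-y)\le4\rho(x-y)$, an update turns a bound $\lambda\rho$ on the entries into $(\lambda+12\lambda^2/c_0)\rho$. Starting from (B1), ten updates lead to a constant independent of $C_1$. We take $C_1$ to be twice that constant.

For $x=y$ the block has at most six sites, so its imaginary part starts at $c_0$ or above, by (B2). Suppose that $z$ closes, and let $\xi$ be a unit vector on the remaining sites. Then $(G+\Delta G)\xi=G\xi'$, where $\xi'=\xi-\kappa(G\xi)_ze_z$ and $\|\xi'\|\ge1$. By Eq. (2),

$$(\xi,\operatorname{Im}(G+\Delta G)\,\xi)=(\xi',P\xi')-\eta|(G\xi')_z|^2 .$$

The smallest eigenvalue therefore drops by at most $C\gamma$ at a closing, and $m_x\ge c_0-o(1)$. If $\mathcal X$ is empty, (B15) gives $|m_x-m_0|\le\alpha^{3/2}$. All parts of condition 2 are improved.

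### 9. End of the proof

With high probability $\tau=t_*$, and conditions 1–4 hold at that time. Also with high probability, the remaining changes $V_z(\gamma)-V_z(t_*)+i\gamma^{30}$ at active sites are all at most $\gamma^{20}$ in modulus.

The block of $G$ on open sites has norm at most $CM^3\le C\gamma^{-6}$. Making the remaining changes therefore alters it by at most $C\gamma^8$, and turns it into the corresponding block of $G^e$.

Let $\mathcal O$ consist of the active sites with $Y_x(t_*)\le C_2$. Closed sites form a vanishing fraction of $B$. By (B14) and Markov's inequality, a large constant $C_2$ gives $|\mathcal O|\ge0.99D^3$ with probability at least $0.99$. Condition 2 and the definition of $\mathcal O$ give Eq. (11). $\blacksquare$
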